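# Root-n evaluation of dynamic treatment effects over arbitrary nuisance classes: a reduction to static effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the effect of a treatment sequence can be estimated at the root-n rate under sequential selection on observables. The propensity score and outcome regression of each period range over an arbitrary class, and the covariate distributions are unrestricted. Each class defines a static, one-period problem. We prove that if every static problem admits an estimator asymptotically equivalent to the average of its efficient score, with polynomially small remainder, then so does the dynamic problem. Root-n rates carry over as well, up to logarithms. No product rate condition is needed, within or across periods. In a state-variable model the converses also hold. Below the root-n rate, static mean squared errors $n^{-\rho_t}$ yield the dynamic mean squared error $n^{-\rho_1\cdots\rho_T+o(1)}$, and this product of exponents cannot be improved for any $\rho_1,\dots,\rho_T$. The main tool is an explicit transformation that turns any estimator based on unobserved nested outcomes into a feasible one.

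## 1 Introduction

Sequences of treatments, such as consecutive training programs, are usually evaluated by adjusting in each period for the covariates observed so far. Every period contributes two nuisance functions, a propensity score $p_t$ and an outcome regression $\nu_t$. For two periods, Bodory, Huber and Lafférs (2022) study double machine learning (DML; Chernozhukov et al., 2018). They obtain asymptotic normality if the products of estimation errors for the three pairs $(p_1,\nu_1)$, $(p_2,\nu_2)$ and $(p_1,\nu_2)$ are $o(n^{-1/2})$. These conditions are sufficient for one estimator. They leave open when the root-n rate is attainable by any method, and whether a sequence is intrinsically harder to evaluate than its parts.

The obstacle is that $\nu_1$ is a nested regression whose outcome variable is not observed. A method designed for one period can be run on imputed outcomes. It must then be analyzed anew, however, and it may greatly amplify the imputation error.

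This paper removes that obstacle for all methods at once. We give an algorithm that takes a statistic of the unobserved nested outcomes, together with any static estimator for the following period, and returns a feasible statistic. Its mean squared error is at most six times as large, at every distribution in the model (Theorem 1). There are three consequences.

First, the expansion in terms of the efficient score holds for the dynamic effect whenever it holds, with polynomially small remainder, for each static effect (Theorem 3). Second, the minimax exponent of the dynamic problem is at least the product of the static exponents, so that the root-n rate is preserved up to logarithms (Theorem 2). In a state-variable model, both statements about the root-n regime are equivalences (Theorem 4). Third, the product of exponents is sharp (Theorem 5). For example, a root mean squared error of $n^{-1/4}$ in each of three periods can become $n^{-1/16}$ for the sequence. The root-n rate is thus the only polynomial rate whose exponent is always preserved.

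The literature on dynamic effects starts with the g-formula of Robins (1986); see Bang and Robins (2005) for doubly robust estimation by nested regressions. Luedtke et al. (2017), Rotnitzky, Robins and Babino (2017) and Bradic, Ji and Zhang (2024) develop sequentially doubly robust methods. These remove the cross-period products but keep one product condition per period. Chernozhukov et al. (2022) treat general nested functionals, again under product conditions.

For one period, the product rate is optimal if only the errors of given nuisance estimates are known (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2024). It can be beaten when more is known, through higher-order influence functions (Robins et al., 2008; Liu et al., 2017) or balancing (Hirshberg and Wager, 2021; Gu et al., 2026; Gu, 2026). Extensions to several periods have been made method by method, as in Robins et al. (2016) for higher-order influence functions. We know of no earlier reduction that is valid for arbitrary classes and estimators.

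Several ingredients of the proofs are borrowed. Randomized multilevel debiasing is due to McLeish (2011) and Rhee and Glynn (2015); see also Giles (2008). Replacing observations one at a time is Lindeberg's device. Our use of it is modeled on the tensorization of the "less noisy" order of channels (Körner and Marton, 1977; Polyanskiy and Wu, 2017; Makur and Polyanskiy, 2018). Recovering a score from an asymptotically linear estimator follows Klaassen (1987). The lower bound uses random signs as in Robins and Ritov (1997) and Robins et al. (2009).

Section 2 defines the dynamic and static problems. Section 3 presents the algorithm and the upper bounds. Section 4 treats weighted effects, and Section 5 necessity and sharpness. Section 6 concludes.

## 2 Definition of dynamic treatment effects and their static counterparts

We observe $n$ independent copies of $W=(X_0,D_1,X_1,\dots,X_{T-1},D_T,Y)$, where $T\ge2$ is fixed. The covariates $X_t$ take values in standard Borel spaces, the treatments $D_t$ are discrete, and $Y\in[0,1]$. Fix a sequence $\underline d=(d_1,\dots,d_T)$ and write

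$$H_t=(X_0,\dots,X_{t-1}),\qquad A_t=I\{D_1=d_1,\dots,D_t=d_t\},\qquad A_0=1 .$$

With $\nu_{T+1}=Y$, the propensity scores and nested regressions are

$$p_t(H_t)=\Pr(A_t=1\mid H_t,A_{t-1}=1),\qquad \nu_t(H_t)=E[\nu_{t+1}\mid H_t,A_t=1].$$

**Assumption 1 (sequential conditional independence):**
$Y=Y(\underline d)$ if $A_T=1$, and $Y(\underline d)\perp D_t\mid H_t,A_{t-1}=1$ for all $t$.

**Assumption 2 (nuisance classes):**
$(p_t,\nu_t)\in\mathcal F_t$, where $\mathcal F_t$ is a given set of pairs of measurable functions of $H_t$.

**Assumption 3 (common support and nondegenerate outcomes):**
For some $\epsilon>0$, all $(p,\nu)\in\mathcal F_t$ satisfy $\epsilon\le p\le1-\epsilon$. They also satisfy $\epsilon\le\nu\le1-\epsilon$, except on a known and possibly empty measurable *exit set*. On that set all pairs in $\mathcal F_t$ coincide and $\nu\in\{0,1\}$.

Assumption 2 imposes no smoothness, sparsity, convexity or entropy condition. Exit sets allow the outcome to be settled early, as in duration data, and are needed only for Theorem 4. Assumption 1 serves only to identify the mean potential outcome:

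$$E[Y(\underline d)]=\Psi:=E[\nu_1(X_0)]=E[\psi],\qquad 
\psi=\nu_1+\sum_{t=1}^T\frac{A_t\,(\nu_{t+1}-\nu_t)}{p_1\cdots p_t}.$$

Here $\psi-\Psi$ is the efficient score of the unrestricted model. The **dynamic model** $\mathcal M$ consists of all laws of $W$ that satisfy Assumption 2.

The **static model** $\mathcal S_t$ consists of all laws of $O=(H,A,AU)$ of the following form. The covariate $H$ has an arbitrary law on the space of histories $H_t$. Given $H$, the variables $A$ and $U$ are independent Bernoulli with means $p(H)$ and $\nu(H)$, for some $(p,\nu)\in\mathcal F_t$. The target and its score are

$$\theta=E[\nu(H)],\qquad \varphi=\nu(H)+A\,\{U-\nu(H)\}/p(H).$$

This is the usual problem of estimating a mean potential outcome with one treatment and a binary outcome.

The **exponent** $\rho(\mathcal M)$ is the supremum of all $\rho\in[0,1]$ such that the minimax mean squared error for $\Psi$ is $O(n^{-\rho})$. Exponent one means the root-n rate up to a factor $n^{o(1)}$. We say that $\mathcal M$ has the **oracle property** if there are estimators $\hat\Psi_n$ and constants $C$ and $\delta\in(0,1]$ with

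$$\sup_{P\in\mathcal M}E_P\big(\hat\Psi_n-\mathbb P_n\psi\big)^2\le Cn^{-1-\delta}\quad\text{for all }n. \tag{1}$$

Here $\mathbb P_n$ is the sample mean and $\psi$ is evaluated at the true nuisance functions. This is the expansion that DML aims at, with a polynomial bound on the remainder. Both notions are defined for $\mathcal S_t$ in the same way, using $\theta$ and $\varphi$.

Statistics may use auxiliary random numbers. By Jensen's inequality, averaging over them does not increase a mean squared error.

## 3 Estimation of the counterfactual by sequential replacement

For $1\le t\le T$, consider the hypothetical record

$$Z_t=(X_0,D_1,\dots,X_{t-1},D_t,\,A_tU_t),$$

where $U_t$ is Bernoulli with mean $\nu_t(H_t)$ given the preceding entries. For binary $Y$, this is what one would see if the treatments after period $t$ were enforced. Set $H_0=H_1$ and $\nu_0=\nu_1$, with the same exit set, and define $Z_0=(X_0,U_0)$ likewise. This is a record from a trial that enforces all of $\underline d$. Only $Z_T$ is available, by drawing $U_T$ as Bernoulli with mean $Y$.

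Let $\hat\theta_{t,m}$ be any nonrandomized estimator of $\theta$ from $m$ observations of $\mathcal S_t$, and put

$$\kappa_t(n)=\max\Big\{1,\ \max_{m\le n}\ m\sup_{P\in\mathcal S_t}E_P(\hat\theta_{t,m}-\theta)^2\Big\}.$$

Root-n consistency means that $\kappa_t$ is bounded. The following algorithm uses these estimators to pass from $Z_{t-1}$ to $Z_t$. Write $Z_{t-1}=(V,A_{t-1}U_{t-1})$ and note that $V$ is also part of $Z_t$. The constant $C_0\ge2$ depends only on $\epsilon$ and is fixed in Lemma A.1.

**Algorithm 1: Conversion of a statistic $G$ of $k$ copies of $Z_{t-1}$ into a statistic of $n$ copies of $Z_t$**

1. For a real function $w$ of $Z_{t-1}$, put $w_0(V)=w(V,0)$ and $h(V)=A_{t-1}\{w(V,1)-w(V,0)\}$. If $H_{t-1}$ is in the exit set, put instead $h(V)=0$ and $w_0(V)=w(V,A_{t-1}\nu_{t-1}(H_{t-1}))$.

2. On a batch of $m$ copies of $Z_t$, round the weights at random. If $2^{a-1}<|h(V_i)|\le2^a$ with $a\in\mathbb Z$, let $R_i=2^a\operatorname{sign}h(V_i)$ with probability $|h(V_i)|/2^a$. Otherwise let $R_i=0$. For each value $v\neq0$ that occurs, apply the static estimator to the triples $(H_t,A_t,A_tU_t)$ of the $m_v$ units with $R_i=v$. Call the result $\hat\theta^v$ and set
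$$\hat E_m[w]=\frac1m\sum_{i=1}^m w_0(V_i)+\frac1m\sum_{v\ne0}v\,m_v\,\hat\theta^v .$$

3. Let $K=C_0\kappa_t(n)\log(2n)$, $L=\lfloor\log_2n\rfloor$ and $r=\lceil12K(L+1)\rceil$. For $j=1,\dots,k$, set $N_{j0}=r$ and draw independent $N_{jl}\sim\mathrm{Poisson}(r2^{-l})$ for $l=1,\dots,L$. Redraw all counts until $\sum_{j,l}2^lN_{jl}\le n$. Allocate to each pair $(j,l)$ its own $N_{jl}$ disjoint batches of size $2^l$.

4. Define
$$M_j[w]=\sum_{l=0}^L\frac{2^l}{r}\sum_{\text{batches of }(j,l)}\big(\hat E_{2^l}[w]-\hat E_{2^{l-1}}[w]\big).$$
The subtracted term uses the first half of the batch and is omitted for $l=0$.

5. Starting from $G_0=G$, define for $j=1,\dots,k$
$$G_j(z_{j+1},\dots,z_k)=M_j\big[z\mapsto G_{j-1}(z,z_{j+1},\dots,z_k)\big].$$
Return $G^*=G_k$.

The uniform random numbers used for rounding are drawn once per unit and reused for every $w$. The algorithm evaluates $G$ at finitely many points. Hence $G^*$ is measurable, jointly in any parameter on which $G$ depends measurably.

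The idea is that $M_j[w]$ has almost the same mean as $w(Z_{t-1})$ and a smaller variance. For squared error, it can therefore stand in for one unobserved record, however nonlinear $G$ and the static estimator are.

**Theorem 1**
Under Assumptions 2 and 3, let $1\le t\le T$ and $n\ge55\,C_0\,\kappa_t(n)\log^3(2n)\,k$. For every real statistic $G$, every $P\in\mathcal M$ and every $c\in\mathbb R$,

$$E_P(G^*-c)^2\le6\,E_P(G-c)^2 .$$

The proof is in Appendix A.1. Since the bound holds at each $P$, the number $c$ may be any estimand. Converting a first-period static estimator $T-1$ times gives the next result.

**Theorem 2**
Under Assumptions 2 and 3,

$$\rho(\mathcal M)\ \ge\ \rho(\mathcal S_1)\,\rho(\mathcal S_2)\cdots\rho(\mathcal S_T).$$

If each static minimax mean squared error is $O(1/n)$, the dynamic one is $O(n^{-1}\log^{3(T-1)}n)$.

For inference, we apply the algorithm only to the bias of a DML estimator. The logarithms then affect only the remainder.

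**Theorem 3**
Under Assumptions 2 and 3, if $\mathcal S_1,\dots,\mathcal S_T$ have the oracle property, so does $\mathcal M$. Moreover, there is an estimator $\hat\sigma^2$ of $\operatorname{Var}(\psi)$ such that

$$\sqrt n\,(\hat\Psi_n-\Psi)/\hat\sigma\ \to\ N(0,1)$$

in distribution, uniformly over any subset of $\mathcal M$ on which $\operatorname{Var}(\psi)$ is bounded away from zero.

Theorems 2 and 3 are proved in Appendices A.2 and A.3. If the hypothesis of Theorem 3 holds for two treatment sequences, subtracting the two expansions (1) gives the expansion for the average effect of one against the other.

The static estimators may work for unrelated reasons in different periods. One period may satisfy a product condition, while another violates it, as in the following illustration.

**Example.** Let $H_t\in[0,1]^3$, and let $\mathcal F_t$ consist of the pairs of Lipschitz functions with a fixed constant and values in $[\epsilon,1-\epsilon]$. The minimax rate for learning either function is $n^{-1/5}$. Thus the product condition fails, and neither function is learnable at rate $n^{-1/4}$. Nevertheless, subclassification on small blocks has the oracle property in $\mathcal S_t$ (Appendix A.6), in line with the smoothness threshold of Robins et al. (2009). By Theorem 3, this period can be combined with any other periods that have the oracle property.

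## 4 Evaluation of weighted effects and other estimands

Let $S$ be a binary function of $(X_0,D_1)$, for instance an indicator of the first treatment. The weighted parameter of Bodory, Huber and Lafférs (2022) is $E[\nu_1(X_0)\mid S=1]$. It is a static weighted parameter of the law of $Z_1$. Iterating Theorem 1 as in Appendix A.2 gives the following.

**Corollary 1**
Let Assumptions 2 and 3 hold and $s\in\{0,1\}$. Suppose the static minimax mean squared errors are $O(1/n)$ in all periods $t>s$. There is $k\asymp n/\log^{3(T-s)}n$ with the following property. Any estimator of any real estimand from $k$ copies of $Z_s$ can be converted into an estimator from $n$ copies of $W$ whose mean squared error is at most $6^{T-s}$ times as large, at every $P\in\mathcal M$.

With $s=1$, every static estimator of a weighted effect has a dynamic counterpart. No condition links the subgroup probability $\Pr(S=1\mid X_0)$ to later periods. With $s=0$, the same holds for every analysis of the trial records $Z_0$, such as estimating $E[Y(\underline d)\mid X_0=x]$. Since the bound is pointwise in $P$, any adaptivity of the original estimator is retained.

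## 5 Necessity and sharpness

A converse requires that the class of one period does not restrict another. For example, if $T=2$ and $X_1$ is constant, then $\nu_2=\nu_1$, and a small class $\mathcal F_1$ can make $\mathcal F_2$ irrelevant. The next assumption treats $X_{t-1}$ as the complete vector of control variables for period $t$. It may contain copies of earlier covariates, but the model does not require it to.

**Assumption 4 (state variables):**
(a) The pairs in $\mathcal F_t$ and the exit set depend on $H_t$ only through $X_{t-1}$.
(b) Some value of $X_{t-1}$ is not an exit value. For each $c\in[\epsilon,1-\epsilon]$, some pair in $\mathcal F_t$ equals $(1/2,c)$ off the exit set.
(c) For $t\ge2$, there is an exit value with $\nu=0$ and one with $\nu=1$.

**Theorem 4**
Under Assumptions 2–4,

$$\prod_{t=1}^T\rho(\mathcal S_t)\ \le\ \rho(\mathcal M)\ \le\ \min_t\rho(\mathcal S_t).$$

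In particular, $\mathcal M$ has exponent one if and only if every $\mathcal S_t$ does. Furthermore, $\mathcal M$ has the oracle property if and only if every $\mathcal S_t$ does.

One might expect the hardest period always to determine the exponent. In fact, the product is the best possible general bound.

**Theorem 5**
For every $T\ge2$ and all $\rho_1,\dots,\rho_T\in(0,1]$, there are classes $\mathcal F_t$ with $\rho(\mathcal S_t)=\rho_t$ and a constant $c_0>0$ such that, for all $n$,

$$\inf_{\hat\Psi}\sup_{P\in\mathcal M}E_P(\hat\Psi-\Psi)^2\ \ge\ c_0\,n^{-\rho_1\cdots\rho_T}.$$

The classes do not depend on $n$. They satisfy Assumption 3 with $\epsilon=1/4$ and empty exit sets.

The proofs are in Appendices A.4 and A.5. In the construction, the level of the outcome determines the strength of confounding in each period. A small uncertainty about that level, inherited from period $t+1$, becomes a larger uncertainty in period $t$.

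## 6 Conclusion

For arbitrary nuisance classes, root-n evaluation of a treatment sequence reduces to root-n evaluation of its periods. The efficient expansion carries over exactly when its remainder is polynomially small, and the rate alone carries over up to logarithms. Slower rates can compound, and their exponents multiply in the worst case.

The results concern what is statistically attainable: the running time of Algorithm 1 is in general exponential. The static estimators must work for all covariate laws, so results that require density bounds, such as those of Liu et al. (2017), cannot be inserted directly. For classes that grow with $n$, Theorem 1 still holds, but $\kappa_t(n)$ involves all smaller sample sizes. We do not know whether the logarithms in Theorem 2 are necessary. Finally, the classes in Theorem 5 restrict $p_t$ and $\nu_t$ jointly. The worst case below the root-n rate under separate restrictions remains open.

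# Appendix

## A Proofs

Throughout, $C$ denotes constants that depend on neither the sample sizes nor $P$.

### A.1 Proof of Theorem 1

Fix $P\in\mathcal M$. For a square integrable function $w$, write $\mu_w$ and $\sigma_w^2$ for the mean and variance of $w(Z_{t-1})$.

**Lemma A.1.** For a suitable $C_0$ depending only on $\epsilon$, and all $m\le n$,

$$E(\hat E_m[w]-\mu_w)^2\le K\sigma_w^2/m .$$

*Proof.* Almost surely, $w(Z_{t-1})=w_0(V)+h(V)U_{t-1}$. On $\{A_{t-1}=1\}$ we have $E[\nu_t(H_t)\mid V]=\nu_{t-1}(H_{t-1})$, and $h=0$ elsewhere. Hence

$$\mu_w=E[w_0(V)]+E[h(V)\nu_t(H_t)].$$

Where $h\neq0$, Assumption 3 gives $\operatorname{Var}(U_{t-1}\mid V)\ge\epsilon/2$. Therefore

$$Eh^2\le2\sigma_w^2/\epsilon,\qquad \operatorname{Var}(w_0)\le2\sigma_w^2+2Eh^2. \tag{A.1}$$

The rounded weight satisfies $E[R\mid Z_t]=h(V)$ and $E[R^2\mid Z_t]\le2h(V)^2$.

Let $v\ne0$ have positive probability. The event $\{R=v\}$ implies $A_{t-1}=1$, and on the latter event $V$ is a function of $H_t$. Conditioning further on $R=v$ thus changes the law of $H_t$, but not that of $(A_t,U_t)$ given $H_t$. So, given $R_1,\dots,R_m$, the units with $R_i=v$ form an i.i.d. sample from a law in $\mathcal S_t$. Its target is $\theta^v=E[\nu_t(H_t)\mid R=v]\in[0,1]$.

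With $\theta^0=0$, we have $E[R\theta^R]=E[h\nu_t]$. It follows that

$$\hat E_m[w]-\mu_w=(\mathbb P_m-E)\,w_0+(\mathbb P_m-E)\,R\theta^R+\frac1m\sum_{v\neq0}v\,m_v(\hat\theta^v-\theta^v).$$

The first two terms have second moments at most $\operatorname{Var}(w_0)/m$ and $2Eh^2/m$. By Minkowski's inequality, the second moment of the third term given $R_1,\dots,R_m$ is at most

$$\frac{\kappa_t(n)}{m^2}\Big(\sum_{v\neq0}|v|\sqrt{m_v}\Big)^2 .$$

Let $v^*=\max_i|R_i|$. At most $\log_2m+2$ signed powers of two satisfy $v^*/\sqrt m<|v|\le v^*$. By Cauchy–Schwarz, they contribute at most $\{(\log_2m+2)\sum_iR_i^2\}^{1/2}$ to the sum. The squares of the smaller values add up to at most $8v^{*2}/(3m)$, so these contribute at most $\sqrt{8/3}\,v^*$. Thus

$$\Big(\sum_{v\neq0}|v|\sqrt{m_v}\Big)^2\le(2\log_2m+10)\sum_iR_i^2 .$$

Taking expectations and using (A.1) proves the lemma. ∎

For the moment, omit the redrawing in Step 3 and suppose that infinitely many records are available. Then $M_1,\dots,M_k$ use independent inputs. Since $L+1\le\log_2(2n)$, the hypothesis of the theorem gives

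$$n\ge26K(L+1)^2k. \tag{A.2}$$

**Mean and variance of $M_j$.** The expectations in Step 4 telescope, so $EM_j[w]=E\hat E_{2^L}[w]$. Let $\beta_w=EM_j[w]-\mu_w$. Lemma A.1, the bound $2^L>n/2$ and (A.2) give

$$(1+k)\beta_w^2\le4kK\sigma_w^2/n\le\sigma_w^2/2. \tag{A.3}$$

Level $0$ has variance at most $K\sigma_w^2/r$. For $l\geq1$, Lemma A.1 gives

$$E\big(\hat E_{2^l}[w]-\hat E_{2^{l-1}}[w]\big)^2\le6K\sigma_w^22^{-l}.$$

The variance of a compound Poisson sum is its intensity times the second moment of a summand. Level $l$ therefore has variance at most $r2^{-l}(2^l/r)^2\,6K\sigma_w^22^{-l}=6K\sigma_w^2/r$. The levels are independent, so

$$\operatorname{Var}(M_j[w])\le6(L+1)K\sigma_w^2/r\le\sigma_w^2/2. \tag{A.4}$$

By (A.3) and (A.4), for every $c$,

$$\begin{aligned}
E(M_j[w]-c)^2&\le(1+1/k)(\mu_w-c)^2+(1+k)\beta_w^2+\sigma_w^2/2\\
&\le(1+1/k)\,E\{w(Z_{t-1})-c\}^2. 
\end{aligned}\tag{A.5}$$

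**Replacement.** Assume $E(G-c)^2<\infty$, since otherwise there is nothing to prove. Let $Z^1,\dots,Z^k$ be independent copies of $Z_{t-1}$, independent of the data. Put

$$e_j=E\{G_j(Z^{j+1},\dots,Z^k)-c\}^2.$$

Suppose $e_{j-1}<\infty$. Condition on $Z^{j+1},\dots,Z^k$, on the inputs of $M_1,\dots,M_{j-1}$, and on any random numbers used by $G$. Then $w(z)=G_{j-1}(z,Z^{j+1},\dots,Z^k)$ is a fixed function and is almost surely square integrable. Both $Z^j$ and the inputs of $M_j$ are independent of the conditioning variables. So (A.5) yields $e_j\le(1+1/k)e_{j-1}$. By induction, $e_k\le \mathrm e\cdot e_0$.

**Sample size.** The expected number of records used is $kr(L+1)\le13K(L+1)^2k\le n/2$. By Markov's inequality, at most $n$ are used with probability at least $1/2$. Redrawing the counts amounts to conditioning on this event, which at most doubles the expectation of a nonnegative variable. Since $2\mathrm e<6$, the theorem follows. ∎

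### A.2 Proof of Theorem 2 and Corollary 1

Define

$$n_T=n,\qquad n_{t-1}=\big\lfloor n_t/\{55C_0\kappa_t(n_t)\log^3(2n_t)\}\big\rfloor.$$

By Theorem 1, a statistic of $n_s$ copies of $Z_s$ can be converted into a statistic of $n$ copies of $W$. Its mean squared error grows by a factor of at most $6^{T-s}$. If $\kappa_t$ is bounded for $t>s$, then $n_s\asymp n/\log^{3(T-s)}n$. This proves Corollary 1.

The law of $(X_0,A_1,A_1U_1)$ belongs to $\mathcal S_1$ and has target $\Psi$. Converting $\hat\theta_{1,n_1}$ therefore gives a mean squared error of at most $6^{T-1}\kappa_1(n_1)/n_1$. If all $\kappa_t$ are bounded, this is $O(n^{-1}\log^{3(T-1)}n)$.

For the exponent, we may assume that all $\rho(\mathcal S_t)$ are positive. Take $0<a_t<\rho(\mathcal S_t)$ and static estimators with $\kappa_t(n)=O(n^{1-a_t})$. Then $n_{t-1}\ge n_t^{a_t-o(1)}$. The error is $O(n_1^{-a_1})$, which is at most $n^{-a_1\cdots a_T+o(1)}$. Let $a_t\uparrow\rho(\mathcal S_t)$. ∎

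### A.3 Proof of Theorem 3

Let the static estimators satisfy the oracle bound with a common $\delta\in(0,1]$. The score $\varphi$ is bounded and $\mathbb P_m\varphi$ is symmetric in the observations. By truncation and Jensen's inequality, we may therefore take the estimators to be uniformly bounded and symmetric.

The oracle bound implies that each $\kappa_t$ is bounded. Split the sample into two halves. By Appendix A.2, there is $k\asymp n/\log^{3T}n$ such that any statistic of $k$ copies of any $Z_t$ can be converted into a statistic of one half, at a cost factor of at most $6^T$. It suffices to consider large $n$.

**Step 1: the static nuisance functions are learnable.** Fix a law in $\mathcal S_t$. Write $\hat\theta=\hat\theta_{t,m}$ and $\Delta=\hat\theta-\mathbb P_m\varphi$. The centered variables $E[\Delta\mid O_i]-E\Delta$ are orthogonal projections of $\Delta$ onto mutually orthogonal spaces. By symmetry,

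$$m\operatorname{Var}(E[\Delta\mid O_1])\le E\Delta^2\le Cm^{-1-\delta}.$$

Define

$$F(o)=m\,\hat\theta(o,O_2,\dots,O_m)-(m-1)\,\hat\theta(O_1,\dots,O_m).$$

Then $|F|\le Cm$, and for almost every $o$,

$$EF(o)-\varphi(o)=m\{E[\Delta\mid O_1=o]-E\Delta\}+E\Delta.$$

The squared $L_2$ norm of the right side is at most $Cm^{-\delta}$. Given $N\ge1$ observations, take $m=\lfloor N^{1/4}\rfloor$ and average $F$ over $m^3$ disjoint blocks. The average $\hat\varphi(o)$ has variance at most $C/m$. Hence $E\|\hat\varphi-\varphi\|_2^2\le CN^{-\delta/4}$.

Off the exit set, each of the three values of $(A,AU)$ has conditional probability at least $\epsilon^2$. Moreover,

$$\nu(x)=\varphi(x,0,0),\qquad 1/p(x)=\varphi(x,1,1)-\varphi(x,1,0).$$

Substitute $\hat\varphi$ and truncate the two expressions to $[0,1]$ and $[1,1/\epsilon]$. On the exit set, use the known values. This gives estimators of $\nu$ and $p$ with integrated mean squared error at most $C(1+N)^{-\delta/4}$, where constants are used if $N=0$.

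**Step 2: pilot estimates in the dynamic model.** Let $Q_t$ be the law of $H_t$ given $A_{t-1}=1$. Apply Step 1 to the $N$ units with $A_{t-1}=1$ among $k$ copies of $Z_t$. Since $E(1+N)^{-1}\le1/(k\epsilon^T)$, the mean squared error in $L_2(Q_t)$ is at most $Ck^{-\delta/4}$.

Convert the estimates at each point $x$ into statistics of the first half, with the same batches and random numbers for all $x$. Apply Theorem 1 with $c=\nu_t(x)$ or $c=p_t(x)$, and integrate over $Q_t$. After truncation, we obtain $\tilde\nu_t\in[0,1]$ and $\tilde p_t\in[\epsilon,1]$ with

$$E\eta^2\le Ck^{-\delta/4},\qquad \eta^2:=\sum_t\int\{(\tilde\nu_t-\nu_t)^2+(\tilde p_t-p_t)^2\}\,dQ_t. \tag{A.6}$$

Until Step 5, condition on the first half. Let $\tilde\psi$ be the dynamic score at the pilot estimates. Let $\varphi_t$ and $\tilde\varphi_t$ be the static scores of $(H_t,A_t,A_tU_t)$ at the true and the pilot pair. The scores are Lipschitz in the nuisance values, and $\psi$ involves those of period $t$ only when $A_{t-1}=1$. Hence

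$$E(\tilde\psi-\psi)^2+\sum_tE[A_{t-1}(\tilde\varphi_t-\varphi_t)^2]\le C\eta^2. \tag{A.7}$$

**Step 3: the bias is a sum of weighted static biases.** This decomposition is known (Luedtke et al., 2017; Rotnitzky, Robins and Babino, 2017). Put $\omega_t=1/(\tilde p_1\cdots\tilde p_t)$, $\omega_0=1$, $u_t=\tilde\nu_t-\nu_t$ and $u_{T+1}=0$. Since $E[A_t\omega_t(\nu_{t+1}-\nu_t)]=0$,

$$E\tilde\psi-\Psi=Eu_1+\sum_tE[A_t\omega_t(u_{t+1}-u_t)]=\sum_tE[(A_{t-1}\omega_{t-1}-A_t\omega_t)u_t]=\sum_tB_t,$$

where

$$B_t=E[A_{t-1}\omega_{t-1}(1-p_t/\tilde p_t)u_t]=E[A_{t-1}\omega_{t-1}(\tilde\varphi_t-\varphi_t)].$$

**Step 4: estimation of $B_t$.** From $k$ copies of $Z_t$, keep each unit independently with probability $\epsilon^TA_{t-1}\omega_{t-1}\le1$. Let $I$ be the set of kept units and $N=|I|$. Given $I$, their triples $(H_t,A_t,A_tU_t)$ are i.i.d. from a law in $\mathcal S_t$ with pair $(p_t,\nu_t)$. Apply $\hat\theta_{t,N}$ to them and consider the statistic

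$$\frac{1}{\epsilon^Tk}\Big(\sum_{i\in I}\tilde\varphi_{t,i}-N\hat\theta_{t,N}\Big)
=\frac{1}{\epsilon^Tk}\sum_{i\in I}(\tilde\varphi_{t,i}-\varphi_{t,i})+\frac{1}{\epsilon^Tk}\Big(\sum_{i\in I}\varphi_{t,i}-N\hat\theta_{t,N}\Big),$$

which is zero if $N=0$.

The first term on the right is an average of $k$ i.i.d. variables. It has mean $B_t$ and, by (A.7), variance at most $C\eta^2/k$. By the static oracle bound and $N\le k$, the second term has second moment at most $Ck^{-1-\delta}$. Convert the statistic into a statistic $\hat B_t$ of the second half. Theorem 1 with $c=B_t$ gives

$$E(\hat B_t-B_t)^2\le C(\eta^2/k+k^{-1-\delta}). \tag{A.8}$$

**Step 5: cross-fitting.** Let $\mathbb P'$ be the mean over the second half, and set $\hat\Psi'=\mathbb P'\tilde\psi-\sum_t\hat B_t$. With $P$ denoting integration over a new observation,

$$\hat\Psi'-\mathbb P'\psi=(\mathbb P'-P)(\tilde\psi-\psi)+\sum_t(B_t-\hat B_t).$$

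By (A.6)–(A.8), the unconditional second moment is at most $Ck^{-1-\delta/4}\le Cn^{-1-\delta/5}$. Exchange the halves and average the two estimators with weights proportional to their sizes. This proves (1).

Let $\hat\sigma^2$ be the sample variance of the cross-fitted scores $\tilde\psi$. It is uniformly consistent by (A.6), (A.7) and boundedness. Uniform asymptotic normality follows from (1) and the Berry–Esseen theorem for the bounded variable $\psi$. ∎

### A.4 Proof of Theorem 4

By Theorems 2 and 3, it remains to derive static estimators from dynamic ones. Fix $t$, and first consider laws in $\mathcal S_t$ that put no mass on the exit set. For these, $\theta\in[\epsilon,1-\epsilon]$. From $O=(H,A,AU)$, build $W$ as follows.

- Give $X_0,\dots,X_{t-2}$ fixed non-exit values. For $s<t$, let $D_s=d_s$ according to independent fair coins.
- Let $X_{t-1}$ be the last component of $H$, and let $D_t=d_t$ if and only if $A=1$.
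- Set $Y=AU$. For $s>t$, give $X_{s-1}$ an exit value with $\nu=Y$, and let $D_s=d_s$ with the known propensity at that value.

The nuisance pair is $(1/2,\theta)$ before period $t$, the static pair in period $t$, and the known exit pair afterwards. By Assumption 4, the law of $W$ belongs to $\mathcal M$. Moreover,

$$\Psi=\theta,\qquad \psi=\theta+2^{t-1}A_{t-1}(\varphi-\theta),\qquad E[\psi\mid O]=\varphi.$$

The construction involves no unknown quantity, so $E[\hat\Psi_m\mid O_1,\dots,O_m]$ is an estimator. By Jensen's inequality, it inherits both the risk bound and the oracle bound of $\hat\Psi_m$.

For a general law in $\mathcal S_t$, apply this estimator to the $N$ units outside the exit set and give it weight $N/m$. Each other unit contributes its known value $\nu(H)=\varphi$ with weight $1/m$. The oracle bound is preserved because $(N/m)^2N^{-1-\delta}\le m^{-1-\delta}$. A risk bound $O(N^{-\rho})$ with $\rho\le1$ becomes $O(m^{-\rho}+m^{-1})$. ∎

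### A.5 Proof of Theorem 5

**The classes.** Let the treatments be binary and $\underline d=(1,\dots,1)$. Let $X_0=\xi_1$ and $X_t=(\zeta_t,\xi_{t+1})$, with $\xi_t\in[0,1]$ and $\zeta_t\in\{0,1\}$. Put $J_t=\zeta_1\cdots\zeta_{t-1}$, with $J_1=1$. For $c\in[0,1/8]$, define

$$c_t^0=\frac{4^{t-T}}{16},\qquad \tau_t(c)=\frac14|c-c_t^0|^{\rho_t/2},\qquad \Lambda_t(c)=\frac{4c}{1-4\tau_t(c)^2}.$$

Let $\mathcal F_t$ consist of the pairs

$$p=\tfrac12+\tau_t(c)\,\sigma(H_t),\qquad \nu=\tfrac14+J_t\,c/p,$$

where $c\in[0,1/8]$ and $\sigma$ is any measurable function with values $\pm1$. Both $p$ and $\nu$ lie in $[1/4,3/4]$. Since $4p(1-p)=1-4\tau_t(c)^2$,

$$c/p=\Lambda_t(c)(1-p). \tag{A.9}$$

The function $\Lambda_t$ is Hölder of order $\rho_t$, and $\Lambda_t(c)\le16c/3$. For $0\le u\le1/8-c_t^0$, the inequality $1/(1-x)\ge1+x$ gives

$$\Lambda_t(c_t^0+u)-\Lambda_t(c_t^0)\ge c_t^0\,u^{\rho_t}. \tag{A.10}$$

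**The static problems.** In $\mathcal S_t$, by (A.9),

$$\theta=\tfrac14+\Lambda_t(c)\,E[J_t(1-A)],\qquad c=E[A(U-\tfrac14)\mid J_t=1].$$

Estimate $c$ by the sample mean over the $N$ units with $J_t=1$, truncated to $[0,1/8]$, and by zero if $N=0$. Estimate $E[J_t(1-A)]$ by its sample mean, which is at most $N/m$. For $N\ge1$, Jensen's inequality gives $E[|\hat c-c|^{2\rho_t}\mid N]\le CN^{-\rho_t}$. The plug-in estimator thus has mean squared error at most

$$Cm^{-2}E[N^{2-\rho_t}]+C/m\le Cm^{-\rho_t}.$$

Hence $\rho(\mathcal S_t)\ge\rho_t$.

**Two families of dynamic laws.** For $s\in[0,1/8]$, put $b_T=1/8+s$ and $b_t=1/8$ for $t<T$. Define recursively

$$c_T=b_T/2,\qquad c_t=\Lambda_{t+1}(c_{t+1})/16.$$

Then $c_T\le1/8$ and $0\le c_t\le c_{t+1}/3$. At $s=0$, we have $c_t=c_t^0$ for all $t$.

Take sign functions $\sigma_t$ on $[0,1]$ with integral zero. Generate the triples $(\xi_t,D_t,\zeta_t)$ independently over $t=1,\dots,T$:

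- $\xi_t$ is uniform on $[0,1]$.
- $D_t$ is Bernoulli with mean $p_t=1/2+\tau_t(c_t)\sigma_t(\xi_t)$.
- $\zeta_t$ is Bernoulli with mean $D_tb_t/p_t\le1$.

Finally, let $Y$ be Bernoulli with mean $1/4+\zeta_1\cdots\zeta_T/2$.

By (A.9), $E[c_t/p_t]=\Lambda_t(c_t)/2$. Backward induction then gives $\nu_t=1/4+J_tc_t/p_t$. So the law belongs to $\mathcal M$, and its target is

$$\Psi(s)=\tfrac14+\tfrac12\Lambda_1(c_1),$$

whatever the sign functions.

We have $c_T-c_T^0=s/2$. By (A.10), $c_{t-1}-c_{t-1}^0\ge c_t^0(c_t-c_t^0)^{\rho_t}/16$. Iterating, and applying (A.10) once more for $t=1$, we find $c'>0$ such that

$$\Psi(s)-\Psi(0)\ge c'\,s^{\rho_1\cdots\rho_T}. \tag{A.11}$$

**The families cannot be told apart.** Divide $[0,1]$ into $q$ equal intervals. Independently for each interval and period, let $\sigma_t$ be a fair random sign on the left half and the opposite sign on the right half.

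With probability at least $1-Tn^2/q$, no two units share an interval in any period. Given any such values of the $\xi$'s, and averaging over the signs, the pairs $(D_t,\zeta_t)$ are independent across units and periods. They equal $(0,0)$, $(1,1)$ and $(1,0)$ with probabilities $1/2$, $b_t$ and $1/2-b_t$.

Let $P_s$ be the law with these probabilities, independent uniform $\xi$'s, and the same rule for $Y$. The mixture of the $n$-sample laws is within $Tn^2/q$ of $P_s^n$ in total variation. The laws $P_s$ and $P_0$ differ only through $b_T$, so

$$\mathrm{KL}(P_s,P_0)\le\chi^2(P_s,P_0)\le(8+8/3)s^2\le11s^2.$$

Take $s=1/(10\sqrt n)$. By Pinsker's inequality, $P_s^n$ and $P_0^n$ are within $1/4$ in total variation. For large $q$, the two mixtures are within $1/2$. The sum of the two Bayes risks of any estimator is then at least $\{\Psi(s)-\Psi(0)\}^2/4$. Together with (A.11), this proves the lower bound.

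If $\rho(\mathcal S_t)>\rho_t$ for some $t$, Theorem 2 would contradict this bound. Hence $\rho(\mathcal S_t)=\rho_t$ for all $t$. ∎

### A.6 Verification of the example

Order the $m$ covariate values by their smallest preimages under a Hilbert curve. This is a surjection from $[0,1]$ onto $[0,1]^3$ that is Hölder of order $1/3$. Cut the list into consecutive blocks of sizes between $b=\lceil m^{1/20}\rceil$ and $2b$. Their diameters $\ell_j$ satisfy $\sum_j\ell_j^3\le C$. The size-weighted average of $\ell_j^2$ is therefore at most $C(b/m)^{2/3}$.

In each block, take the mean outcome of the treated units, or zero if there are none. Let $\hat\theta$ be the size-weighted average of these block estimates. Condition on the covariates, and let $\Delta_j$ be the estimate in block $j$ minus the block mean of $\varphi$. The $\Delta_j$ are independent and bounded. Bars denote block means.

**Bias.** Let $f(A)$ be the mean of $\nu$ among the treated minus $\bar\nu$, and zero if no unit is treated. Then $|f|\le C\ell_j$. If the propensities in the block were equal, exchangeability would give $Ef=0$. The actual treatments can be coupled with such treatments so that they differ with probability at most $Cb\ell_j$. Thus

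$$|E\Delta_j|\le Cb\ell_j^2+(1-\epsilon)^b.$$

**Variance.** The event $\bar A\ge\epsilon/2$ fails with probability exponentially small in $b$. On this event,

$$\Delta_j=\overline{A(U-\nu)}\,\big(1/\bar A-1/\bar p\big)+O(\ell_j).$$

Both $\overline{A(U-\nu)}$ and $\bar A-\bar p$ have fourth moments $O(b^{-2})$. Hence $E\Delta_j^2\le C(b^{-2}+\ell_j^2)$.

Combining the two bounds,

$$E(\hat\theta-\mathbb P_m\varphi)^2\le Cb^2(b/m)^{4/3}+C(1-\epsilon)^{2b}+C\,\frac bm\big\{b^{-2}+(b/m)^{2/3}\big\}=O(m^{-21/20}).$$

This is the oracle property. ∎
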